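# Confidence sets for splicing points between shape-constrained densities: two-point error exponents up to a logarithmic term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on the number and positions of splicing points in a cost distribution. The observations are i.i.d., and the density of log-costs consists of at most $K+1$ pieces that are log-concave, or $s$-concave for a fixed $s<0$. We construct one confidence region that needs no bandwidth or search interval and is valid in finite samples. At every density in the model, its accuracy for splicing points, jump sizes, quantiles and all other local features is governed by tests between two simple hypotheses. When the two error exponents are comparable, of larger order than $(K+1)\ln n$ and at most $n$, the region attains the Neyman–Pearson trade-off, including the leading constant. At fixed levels the exponents lose a term of order $K\ln n$, which is unavoidable for $1\le K\le n^{1/3}$. For a single jump with a given ratio and locally bounded relative slopes, a bounded expected number of exceedances suffices for localisation at the optimal rate, however far in the tail the jump lies.

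## 1. Introduction

Insurance losses, incomes and other cost variables are often modelled by splicing different densities together (Cooray and Ananda 2005; Reynkens et al. 2017). An analyst then needs to know whether the data contain a splice, where it is, and how uncertainty about its position affects the quantities computed afterwards.

Funke and Hirukawa (2025) estimate a splicing point without a parametric model for either side, by maximising the difference between two shifted gamma kernel estimates. They assume one jump in a prespecified interval and a smooth remainder. With suitable choices of two tuning parameters they obtain asymptotic normality at rates up to $n^{-1+\varepsilon}$. Although their motivation is a threshold in the sparse tail, the density is fixed in their theory, so the number of exceedances is proportional to $n$.

This paper asks how much can be learnt about splicing points from a given sample, and whether one procedure can learn all of it. Smoothness with unspecified constants cannot support an informative finite-sample confidence set. A jump can be smoothed away, and another inserted elsewhere, at arbitrarily small cost in total variation (cf. Donoho 1988). We therefore develop another idea of Funke and Hirukawa, that of exploiting the typical shape of cost distributions. If $X$ is lognormal, gamma, Weibull, Pareto or Burr, then $\ln X$ has a log-concave density. We assume this property, or a fixed relaxation of it, for each piece.

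The resulting model is nonparametric and not convex. Even with one piece, the minimax rate for estimating the density in squared Hellinger distance is no faster than $n^{-4/5}$ (Kim and Samworth 2016). Our main theorem shows that this difficulty does not affect the splicing structure. Suppose that some valid confidence set, possibly designed with knowledge of the true density, excludes a given value with error probabilities $e^{-a}$ and $e^{-b}$. If $a\asymp b$ and $(K+1)\ln n\ll a,b\le n$, then our single region excludes that value with error probabilities $e^{-(1-o(1))a}$ and $e^{-(1-o(1))b}$. This holds at every density and simultaneously for all features determined near the splicing points, the two ends and a bounded number of other points. The key step replaces an arbitrary competing density by a surrogate. The surrogate has the same features, is harder to distinguish from the truth, and has a likelihood ratio with only $O(K+1)$ monotone stretches.

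Related work falls into three groups: (i) estimation of singularities and thresholds, (ii) inference under shape constraints, and (iii) attainability of two-point bounds.

For (i), the rate $1/n$ for a density jump goes back to Chernoff and Rubin (1956). Chu and Cheng (1996) use kernel methods, and Goldenshluger et al. (2008) obtain adaptive minimax rates over smoothness classes. Thresholds for Pareto-type tails are studied by Clauset et al. (2009) and Drees et al. (2020) and reviewed by Belzile and Davison (2026).

For (ii), intersecting a goodness-of-fit region with a shape class is the approach of Hengartner and Stark (1995), Dümbgen (1998) and Walther et al. (2022). Frick et al. (2014) use it for step functions. Nearly parametric rates are known at and near special densities, such as piecewise log-affine ones (Baraud and Birgé 2016; Kim et al. 2018; Walther et al. 2022). Our bounds require no such proximity.

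For (iii), Donoho and Liu (1991) treat linear functionals over convex classes in the minimax sense. The closest predecessors of our main theorem give bounds for each individual function. Cai et al. (2013) consider the value at one point of a monotone or convex function in Gaussian noise. Compton and Valiant (2025) and Wang and Gao (2026) consider a centre of symmetry under log-concavity assumptions. These results concern one functional and hold up to constant or polylogarithmic factors. We are not aware of a result of this type for splicing points, or of one with the exact leading constant for all local features.

Section 2 describes the procedure, Section 3 states its properties, and Section 4 concludes. Proofs are collected in the Appendix.

Throughout, $F$ and $G$ denote both the distribution functions and the measures of densities $f$ and $g$. We put $N:=n+1$ and $L:=\ln(4N)$, and write
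$$h^2(f,g):=\int(\sqrt f-\sqrt g)^2,\qquad D_\lambda(f,g):=-\ln\int f^\lambda g^{1-\lambda},\quad 0<\lambda<1.$$
The distance to a class is an infimum. Levels $\alpha,\beta$ lie in $(0,1)$. A statement holds with probability at least $p$ if it holds on a measurable event of probability at least $p$.

## 2. The proposal: an informal overview

### 2.1. A confidence region for spliced densities

Let $Y_i:=\ln X_i$. Fix $\gamma\ge0$ and define
$$\Lambda(z):=\ln z\quad(\gamma=0),\qquad \Lambda(z):=-z^{-\gamma}\quad(\gamma>0),$$
with $\Lambda(0):=-\infty$. A finite nonnegative function $g$ is *admissible* on an open interval if $\Lambda\circ g$ is concave there. The choice $\gamma=0$ gives log-concavity. The larger class with $\gamma=1$ also contains every generalised Pareto tail with shape parameter in $[0,3]$.¹

For a finite set $S\subset\mathbb R$, let $\mathcal F(S)$ consist of the densities that are admissible on each component of $\mathbb R\setminus S$. The model is
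$$\mathcal M_K:=\{(g,S):|S|\le K,\ g\in\mathcal F(S)\}.$$

The order statistics cut the line into cells $Q_i:=(Y_{(i-1)},Y_{(i)}]\cap\mathbb R$, $i=1,\dots,N$, where $Y_{(0)}=-\infty$ and $Y_{(N)}=\infty$. Put $V_i(g):=N\int_{Q_i}g$. A *block* is a set $J$ of consecutive indices. Define
$$T(J,g):=\sup_\rho\sum_{i\in J}\{\ln\rho_i-(\rho_i-1)V_i(g)\},\tag{1}$$
where $\rho$ ranges over positive sequences that are nondecreasing or nonincreasing on $J$. This is the log-likelihood gain from a monotone reweighting of $g$, and the pool-adjacent-violators algorithm computes it. Let $T_m(g)$ be the maximum of $\sum_JT(J,g)$ over partitions of $\{1,\dots,N\}$ into at most $m$ blocks.

The region $\mathcal C_\alpha$ consists of the pairs $(g,S)\in\mathcal M_K$ that meet two conditions. The first is
$$T_m(g)\le\tau_m(\alpha):=\Big(\sqrt{\ln(2/\alpha)}+2.5\sqrt{mL}\Big)^2\quad\text{for all }m\ge1.\tag{2}$$
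The second concerns the number $\nu(I)$ of observations in an interval $I$. For every $I$ with an endpoint in $S\cup\{\pm\infty\}$, we require
$$|\nu(I)-nG(I)|\le3\sqrt{\{nG(I)+z_I\}z_I},\qquad z_I:=\ln\frac{6(|S|+1)\{nG(I)+2\}^2}{\alpha}.\tag{3}$$
Condition (2) yields the main theorem. Condition (3) removes the logarithm when the splice is a jump.

A *feature* is any map $\theta$ on $\mathcal M_K$. Its confidence set is the image $\theta(\mathcal C_\alpha)$.

### 2.2. An explicit procedure for one splicing point

Computing $\theta(\mathcal C_\alpha)$ is in general a nonconvex problem. For one splicing point there is an alternative that searches only over straight lines and blocks.

For an affine function $\ell$, put $p:=\Lambda^{-1}\circ\ell$, with $p=\infty$ where $\gamma>0$ and $\ell\ge0$. When $\gamma=0$, this is a straight line on a log-log plot of the density. Define $T^+(J,p)$ and $T^-(J,p)$ by restricting (1) to $\rho\ge1$ and $\rho\le1$, respectively, with $0\cdot\infty=0$.

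1. Call a line and three disjoint blocks $J_1<J_2<J_3$ a *crossing* if $T^+(J_1,p)$, $T^-(J_2,p)$ and $T^+(J_3,p)$ all exceed $\tau_3(\alpha)$.
2. Define its *span* as the interior of the smallest interval containing the cells of these blocks.
3. Report the intersection $\hat I_\alpha$ of all spans, or $\mathbb R$ if there is no crossing.

In a crossing, the data lie significantly above a line, then below it, then above it again. A single admissible piece cannot behave in this way.

## 3. Finite-sample properties of the confidence sets

### 3.1. Regularity conditions

The following assumption is maintained throughout.

**Assumption 3.1:** $Y_1,\dots,Y_n$ are i.i.d. with density $f$, and $(f,S_0)\in\mathcal M_K$ for some $S_0$.

All quantities may depend on $n$.

**Definition 3.1:** A feature $\theta$ is *$q$-local* if each $(g,S)\in\mathcal M_K$ has a set $Z\subset\mathbb R$ of at most $q$ points with the following property. Whenever $\tilde g\in\mathcal F(S)$ and $\tilde G=G$ on a neighbourhood of $Z\cup S\cup\{\pm\infty\}$, we have $\theta(\tilde g,S)=\theta(g,S)$.

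The number and positions of the splicing points, the weights of the pieces, the jump sizes and the tail index are jointly $0$-local. A quantile, or the density or hazard rate at a point, is $1$-local.

For $\gamma=0$, the onset of an exact Pareto tail,
$$\inf\{y:\ln g\text{ is a.e. affine on }(y,\infty)\},$$
is also $1$-local. Indeed, a concave function that agrees with a line near both ends of an interval equals that line. This feature describes differentiable lognormal–Pareto splices, which are log-concave as a whole and so are not identified through $S$.

### 3.2. Coverage and least favourable surrogates

**Proposition 3.1:** *The pair $(f,S_0)$ violates each of (2) and (3) with probability at most $\alpha/2$. Hence $(f,S_0)\in\mathcal C_\alpha$ with probability at least $1-\alpha$.*

The ratio of two log-concave densities can oscillate arbitrarily often. The next proposition removes these oscillations without changing any local feature.

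**Proposition 3.2:** *Let $(f,S_0),(g,S)\in\mathcal M_K$, $|Z|\le q$ and $\delta>0$. There exist $\tilde g\in\mathcal F(S)$ and a union $U$ of at most $6K+q+5$ disjoint compact intervals with the following properties, where $r:=f/\tilde g$ and $0/0:=1$.*

*(i) $U$ avoids $Z\cup S$, the masses $F(U^c)$ and $G(U^c)$ are at most $\delta$, and $\tilde G=G$ outside $U$.*

*(ii) Each interval of $U$ splits into at most five intervals on which $r$ is monotone.*

*(iii) For every bounded nondecreasing $\omega$ on $[0,\infty]$,*
$$\int_U\omega(r)\,g\le\int_U\omega(r)\,\tilde g.$$

Property (iii) is the stochastic ordering that defines least favourable pairs in Huber and Strassen (1973). Here the surrogate depends on $g$, so no convexity of the model is needed.

### 3.3. Accuracy at every density

The benchmark is
$$\mathcal B_f(a,b):=\{(g,S)\in\mathcal M_K:\ nD_\lambda(f,g)\le(1-\lambda)a+\lambda b\ \text{ for all }0<\lambda<1\}.$$
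These inequalities express the classical trade-off between error exponents (Hoeffding 1965). To first order, they describe the densities $g$ that cannot be tested against $f$ with exponents better than $(a,b)$. When $a=b$, the set is a ball in Chernoff information. Because $h^2\le2D_{1/2}$, every member satisfies
$$nh^2(f,g)\le a+b.\tag{4}$$
Put
$$R_q(\alpha):=\Big(\sqrt{\ln(2/\alpha)}+26\sqrt{(K+q+1)L}\Big)^2.$$

**Theorem 3.1:** *With probability at least $1-\beta$,*
$$\theta(\mathcal C_\alpha)\subset\theta\big(\mathcal B_f(R_q(\alpha),R_q(\beta))\big)$$
*simultaneously for all $q$ with $\max\{R_q(\alpha),R_q(\beta)\}\le n$ and all $q$-local features $\theta$.*

**Remark 3.1:** The constants do not depend on $f$ or $\gamma$. No minimal jump size, separation between splicing points or bound on derivatives is imposed. Since coverage and accuracy are simultaneous over features, an interval for a quantile already accounts for the unknown thresholds.

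**Remark 3.2:** The smallest $|S|$ occurring in $\mathcal C_\alpha$ is a lower confidence bound for the number of splices. By (4) and Theorem 3.1, it exceeds $j$ with probability at least $1-\beta$ once $nh^2(f,\mathcal M_j)>R_0(\alpha)+R_0(\beta)$ and both radii are at most $n$. Thus the number of pieces can be tested at a parametric rate, up to a logarithm.

### 3.4. Optimality

Call a confidence set for $\theta$ *valid at level $\alpha$* if its coverage is at least $1-\alpha$ throughout $\mathcal M_K$.

**Theorem 3.2:**

*(i) Let $\hat C$ be valid at level $\alpha$ for a feature $\theta$. Put $a=\ln(1/\alpha)$, $b=\ln(1/\beta)$, $x=\max(a,b)$ and $\Delta=7(x+16)^{3/4}$. If $x\le n$, every value in $\theta(\mathcal B_f(a-\Delta,b-\Delta))$ belongs to $\hat C$ with probability greater than $\beta$ under $f$. Also, for every $(g,S)\in\mathcal M_K$,*
$$\Pr{}_f\{\theta(g,S)\in\hat C\}\ge1-\alpha-\sqrt n\,h(f,g).$$

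*(ii) Let $1\le K\le n^{1/3}$ and $n\to\infty$, and let $\hat C_n$ be valid at level $\alpha$ for $|S|$. There are densities $f_n$ in the model with*
$$nh^2(f_n,\mathcal F(\emptyset))\ge\frac{K\ln n}{500}\qquad\text{and}\qquad\Pr{}_{f_n}(0\in\hat C_n)\ge1-\alpha-o(1).$$

By (4) and part (ii), the order $K\ln n$ in Theorem 3.1 cannot be reduced. Part (i) shows that the coefficient of $\ln(1/\alpha)$ is exact, in the following sense.

**Corollary 3.1:** *Let $a=\ln(1/\alpha)$ and $b=\ln(1/\beta)$ satisfy $a\asymp b$, $\max(a,b)\le n$ and $(K+q+1)\ln n=o(a)$. Fix $\varepsilon\in(0,1)$. For all large $n$ and every $f$, the following holds with probability at least $1-\beta^{1-\varepsilon}$. For every $q$-local $\theta$, the set $\theta(\mathcal C_{\alpha^{1-\varepsilon}})$ omits each value that some confidence set valid at level $\alpha$ omits with probability at least $1-\beta$ under $f$.*

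This follows from the two theorems, because eventually $R_q(\alpha^{1-\varepsilon})\le a-\Delta$ and $R_q(\beta^{1-\varepsilon})\le b-\Delta$.

### 3.5. A single splicing point

Now let $K=1$ and $f\in\mathcal F(\{t\})$. The explicit interval of Section 2.2 meets the Hellinger bound implied by Theorem 3.1, up to an absolute constant.

**Theorem 3.3:** *With probability at least $1-\alpha$, we have $t\in\hat I_\alpha$, and every $s\in\hat I_\alpha$ satisfies $nh^2(f,\mathcal F(\{s\}))\le50\,\tau_3(\alpha)$.*

For a jump, the region $\mathcal C_\alpha$ loses no logarithm.

**Assumption 3.2:** The limits $f(t^\pm)$ are positive and finite, and $r_0:=f(t^-)/f(t^+)\ne1$. With $\sigma:=\{1-F(t)\}/f(t^+)$ and some $B\ge1$,
$$|\ln f(y)-\ln f(t^\pm)|\le B|y-t|/\sigma\quad\text{for }0<\pm(y-t)\le\sigma/B.$$

Suppose, for example, that $\ln f$ has slope at most $-c_1<0$ in the tail and absolute slope at most $c_2$ within distance $1/c_1$ of $t$. Then $B=\max(1,c_2/c_1)$ works for every position of $t$.

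**Theorem 3.4:** *Under Assumption 3.2 there is a constant $C=C(r_0,B,\gamma)$ with the following property. If $n\{1-F(t)\}\ge C\ln(2/\alpha)$, then with probability at least $1-\alpha$ the region $\mathcal C_\alpha$ contains $(f,\{t\})$, and each of its members has $S=\{s\}$ with*
$$|s-t|\le\frac{C\ln(2/\alpha)}{nf(t^+)}.$$

**Remark 3.3:** Both orders are optimal for $\alpha\le1/4$. Let $H=(t,s)$ or $H=(t,\infty)$. Conditioning $f$ on the complement of $H$ gives a member of $\mathcal F(\{s\})$ or $\mathcal F(\emptyset)$, respectively. Any valid set therefore retains that configuration with probability at least $(1-\alpha)\{1-F(H)\}^n$ under $f$. For $F(H)\le1/2$, this is at most $\alpha$ only if $nF(H)$ is at least of order $\ln(1/\alpha)$.

**Remark 3.4:** Continuous splices need no change of procedure. Let $\gamma=0$, and let the fixed density $f$ be positive and continuous at $t$, where the slope of $\ln f$ has a finite upward jump. For small $w$ and $|y-t|<w/2$, the second difference of $\ln f$ at $y$ with step $w$ is at least $cw$. That of a concave function is nonpositive. Hence $h^2(f,\mathcal F(\{s\}))\ge c'\min(|s-t|^3,1)$, and at a fixed level Theorem 3.3 gives an interval of length $O\{(\ln n/n)^{1/3}\}$.

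## 4. Conclusion

Within the piecewise shape-constrained model, inference on the splicing structure is nearly as easy as testing one known density against another. One region attains this benchmark for all local features, up to a logarithmic term that cannot be avoided in general. The numerical constants have not been optimised and will be conservative in small samples, and no simulations are reported. Sharper calibration and an efficient algorithm for general projections of the region remain open.

## Notes

1. For shape parameter $\xi>0$, the reciprocal density of the log-cost is proportional to $e^{u(y)}$, where $u(y)=c\ln(e^y-x_0)-y$ and $c=1+1/\xi$. With $z=e^y/(e^y-x_0)$ we have $u''+(u')^2=c(c-1)z^2-cz+1$, which is nonnegative when $\xi\le3$. The case $\xi=0$ is log-concave.

## Appendix

### A.1 Useful facts

Admissibility is preserved under multiplication by a positive constant or by the indicator of an interval. The set where an admissible function is positive is an interval.

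If $f$ is admissible and $p=\Lambda^{-1}\circ\ell$ with $\ell$ affine, then
$$\{f/p\ge z\}=\{\Lambda\circ(f/z)\ge\ell\}\tag{A1}$$
is an interval for each $z>0$. Thus $f/p$ is quasi-concave.

For a density $f$ and an integrable $g\ge0$ of positive mass,
$$h^2\Big(f,\,g\Big/\!\int g\Big)\le2h^2(f,g).\tag{A2}$$
Indeed, if $\vartheta\le\pi/2$ is the angle between $\sqrt f$ and $\sqrt g$ in $L^2$, the left side is $2(1-\cos\vartheta)\le2\sin^2\vartheta$, and $h^2(f,g)\ge\sin^2\vartheta$.

### A.2 Proof of Proposition 3.1

The following lemma uses the cyclic argument of Spitzer (1956). Groeneboom and Pyke (1983) study the same decomposition for spacings.

**Lemma A.1:** *For $\varepsilon>0$ and $m\ge1$,*
$$E\exp\{T_m(f)/(1+\varepsilon)\}\le(2N)^m(eN)^{2m/\varepsilon}.$$

*Proof:* Let $W_1,\dots,W_N$ be independent standard exponential variables with average $\bar W$. The vector $V(f)$ has the law of $W/\bar W$, which is independent of $\bar W$. Hence $E(W\mid W/\bar W)=W/\bar W$. The statistic $T_m$ is a supremum of affine functions of the spacings. By Jensen's inequality, it suffices to prove the bound with $W$ in place of $V(f)$.

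Fix a block $J$ of length $j$ and restrict (1) to nondecreasing $\rho$. The other direction is symmetric. Call a block *regular* if none of its initial segments has a larger mean than the whole block. The vertices of the least concave majorant of the partial sums cut $J$ into regular blocks with strictly decreasing means.

On a regular block $A$ with mean $\bar W_A$, summation by parts gives $\sum_A\rho_iW_i\ge\bar W_A\sum_A\rho_i$. Its contribution to (1) is therefore at most
$$\Gamma_A:=|A|(\bar W_A-1-\ln\bar W_A).$$
The two Chernoff bounds give $\Pr(\Gamma_A>z)\le2e^{-z}$. Hence, for $|A|=l$,
$$\mu_l:=E\exp\{\Gamma_A/(1+\varepsilon)\}\le1+2/\varepsilon.$$

Almost surely, exactly one cyclic rotation of a block is regular, and rotation preserves its mean. Requiring regularity thus contributes a factor $1/l$. After summation over the lengths of $k$ blocks, requiring decreasing means contributes $1/k!$. The exponential moment for $J$ is therefore at most
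$$\sum_{k\ge1}\frac1{k!}\sum_{l_1+\dots+l_k=j}\ \prod_{i=1}^k\frac{\mu_{l_i}}{l_i}=[z^j]\exp\Big(\sum_{l\ge1}\frac{\mu_lz^l}{l}\Big)\le[z^j](1-z)^{-1-2/\varepsilon},$$
where $[z^j]$ extracts the coefficient of $z^j$. The last quantity equals $\prod_{i\le j}\{1+2/(\varepsilon i)\}\le(ej)^{2/\varepsilon}$.

Disjoint blocks are independent. There are at most $(2N)^m$ ways to choose a partition and a direction on each of its blocks. Summing over them proves the lemma. ∎

**Proof of Proposition 3.1:** Put $x=\ln(2/\alpha)$. Lemma A.1 and Markov's inequality give
$$\Pr\{T_m(f)>(1+\varepsilon)(x+mL+2mL/\varepsilon)\}\le2^{-m}e^{-x}.$$
The minimum of this threshold over $\varepsilon$ is $(\sqrt{x+mL}+\sqrt{2mL})^2\le\tau_m(\alpha)$. Summing over $m$ settles (2).

For (3), there are $2(|S_0|+1)$ choices of an endpoint $s$ and a direction. For each choice, the variables $\pm\{F(Y_i)-F(s)\}\bmod1$ are i.i.d. uniform. Let $\nu_j$ count those below $j/n$, and put $z_j=\ln\{6(|S_0|+1)(j+1)^2/\alpha\}$. Bernstein's inequality gives
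$$\Pr(|\nu_j-j|>\sqrt{2jz_j}+z_j)\le2e^{-z_j},\qquad1\le j\le n.$$
Over all $j$ and all choices, these probabilities sum to less than $\alpha/2$. Outside these events, compare $I$ with the integers adjacent to $\mu=nF(I)$. Since $z_I>3$,
$$|\nu(I)-\mu|\le1+\sqrt{2(\mu+1)z_I}+z_I\le3\sqrt{(\mu+z_I)z_I}.\qquad∎$$

### A.3 Proof of Proposition 3.2

Remove from $\mathbb R$ the points of $S_0\cup S\cup Z$ and the endpoints of the positivity intervals of the pieces of $f$ and $g$. There are at most $6K+q+4$ such points. In each remaining open interval choose a compact interval, so large that the union $U$ has mass at least $1-\delta$ under both $F$ and $G$.

Set $\tilde g=g$ outside $U$. On an interval of $U$, each of $f$ and $g$ is either positive throughout or zero throughout. If either is zero, set $\tilde g=g$ there too, so that $r$ is constant. It remains to treat an interval $I=[u,v]$ on which both are positive.

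**Step 1: a family of concave functions.** For $c>0$, put
$$\psi=\Lambda\circ g,\qquad\varphi_c=\Lambda\circ(cf),\qquad w_c=\min(\varphi_c,\psi).$$
These functions are finite and concave on a neighbourhood of $I$. Let $w_c^\circ$ equal $w_c$ on $(u,v)$ and $\psi$ at $u$ and $v$. Let $\hat w_c$ be its least concave majorant on $I$.

Let $\ell_u$ be the lowest affine majorant of $w_c^\circ$ through $(u,\psi(u))$. Its slope is
$$\sigma_u(c)=\sup_{u<y\le v}\frac{w_c^\circ(y)-\psi(u)}{y-u}\le\psi'(u^+).\tag{A3}$$
Define $\ell_v$ in the same way at $v$, and put
$$\chi_c:=\min\{\ell_u,\ \ell_v,\ \max(\varphi_c,\hat w_c)\}.\tag{A4}$$
We claim the following.

(a) $\chi_c$ is concave and equals $\psi$ at $u$ and $v$. Moreover, $\chi_c'(u^+)\le\psi'(u^+)$ and $\chi_c'(v^-)\ge\psi'(v^-)$.

(b) $\min(\varphi_c,\psi)\le\chi_c\le\max(\varphi_c,\psi)$.

(c) $\chi_c$ is affine on an initial interval and on a terminal interval, and equals $\varphi_c$ between them.

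If $w_c$ nowhere exceeds the chord of $\psi$ over $I$, then $\chi_c$ is that chord and the claims hold.

Otherwise, $\ell_u-\ell_v$ is strictly increasing. There is a point $y_1$ with $\ell_u(y_1)=w_c(y_1)$. If $w_c(u)=\psi(u)$, take $y_1=u$. If not, the quotient in (A3) tends to $-\infty$ at $u$ and exceeds the chord slope somewhere, so its supremum is attained in $(u,v)$. Likewise, $\ell_v(y_2)=w_c(y_2)$ for some $y_2$. Both lines majorise $w_c$, so $y_1\le y_2$.

Take any continuous concave function on $[y_1,y_2]$ that lies between $w_c$ and $\min(\ell_u,\ell_v)$. Extend it by $\ell_u$ to the left and by $\ell_v$ to the right. The extension is continuous and its slope does not increase at either junction, so it is concave. The extension of $w_c$ is $\hat w_c$. By (A4), the extension of $\min(\ell_u,\ell_v,\varphi_c)$ is then $\chi_c$. Together with (A3), this proves (a).

On $[u,y_1]$ we have $w_c\le\ell_u\le\psi$, because $\psi$ is concave and is at least $\ell_u$ at both ends. The interval $[y_2,v]$ is similar. On $[y_1,y_2]$ we have $w_c\le\chi_c\le\varphi_c$. This proves (b). The sets $\{\chi_c=\ell_u\}$ and $\{\chi_c=\ell_v\}$ are intervals containing $u$ and $v$, respectively, which proves (c).

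**Step 2: continuity in $c$.** Let $c_j\to c>0$. Then $\varphi_{c_j}$, $w^\circ_{c_j}$ and $\hat w_{c_j}$ converge uniformly. The slopes in (A3) are bounded. Along a subsequence they converge to some $\sigma^*$ with $\sigma_u(c)\le\sigma^*\le\psi'(u^+)$.

Suppose $\sigma^*>\sigma_u(c)$. By uniform convergence, approximate maximisers in (A3) must tend to $u$. This forces $\varphi_c(u)\ge\psi(u)=\ell_u(u)$. Since $\sigma_u(c)<\psi'(u^+)$, we have $\psi>\ell_u$ just to the right of $u$, and hence $\varphi_c\le\ell_u$ there. Concavity now gives $\varphi_c\le\ell_u$ on all of $I$. As $\hat w_c\le\ell_u$ too, replacing $\ell_u$ by the higher limiting line does not change (A4).

The same argument applies at $v$. Therefore $\chi_{c_j}\to\chi_c$ uniformly.

**Step 3: matching the mass.** By (b), $\chi_c\le\psi$ for small $c$ and $\chi_c\ge\psi$ for large $c$. Step 2 yields a value $c$ for which $\tilde g:=\Lambda^{-1}\circ\chi_c$ has the same integral over $I$ as $g$.

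Make this replacement on each such interval. By (a), no new failure of concavity is created, so $\tilde g\in\mathcal F(S)$ and (i) holds. By (c) and (A1), $r$ is quasi-concave on the two affine stretches and equals $1/c$ between them. This gives (ii).

By (b), $\tilde g>g$ implies $r\ge1/c$, and $\tilde g<g$ implies $r\le1/c$. Thus
$$\{\omega(r)-\omega(1/c)\}(\tilde g-g)\ge0\quad\text{on }I.$$
Integrating and using the equality of masses gives (iii). ∎

### A.4 Proof of Theorem 3.1

Work on the event that $f$ satisfies (2) at level $\beta$. The rest of the argument is deterministic.

Let $(g,S)\in\mathcal C_\alpha$, let $\theta$ be $q$-local, and take $Z$ from Definition 3.1. Apply Proposition 3.2 with $\delta=1/N$. Then $\theta(\tilde g,S)=\theta(g,S)$, so it suffices to bound $D_\lambda(f,\tilde g)$ for each $\lambda$.

Let $r_*$ equal $1$ outside $U$. On $U$, let it equal $r$ truncated to $[N^{-1/\lambda},N^{1/(1-\lambda)}]$. There we have $r_*^\lambda\le r^\lambda+1/N$ and $r_*^{\lambda-1}\le r^{\lambda-1}+1/N$. Using Proposition 3.2(iii) for the first integral, we obtain
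$$A_g:=\int r_*^\lambda g\le e^{-D_\lambda(f,\tilde g)}+\frac2N,\qquad A_f:=\int r_*^{\lambda-1}f\le e^{-D_\lambda(f,\tilde g)}+\frac2N.\tag{A5}$$

Put $M=6K+q+5$. The line splits into at most $6M+1$ intervals on which $r_*$ is monotone. At most $6M$ cells meet more than one of these intervals, and we treat each such cell as a separate block. This yields at most $m:=12M+1$ blocks on which both
$$r_i^-:=\inf_{Q_i}r_*\quad\text{and}\quad r_i^+:=\sup_{Q_i}r_*$$
are monotone. Within a block, the oscillations of $\ln r_*$ over the cells sum to at most its range. Hence
$$\sum_{i=1}^N\ln(r_i^+/r_i^-)\le\frac{m\ln N}{\lambda(1-\lambda)}.\tag{A6}$$

The weights $\rho_i=(r_i^-)^\lambda/A_g$ satisfy $\sum\rho_iV_i(g)\le N=\sum V_i(g)$. The weights $(r_i^+)^{\lambda-1}/A_f$ have the same property for $f$. Substitution in (1) gives
$$T_m(g)\ge\lambda\sum_i\ln r_i^--N\ln A_g,\qquad T_m(f)\ge-(1-\lambda)\sum_i\ln r_i^+-N\ln A_f.$$
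Multiply these inequalities by $1-\lambda$ and $\lambda$, respectively, and add them. By (2), (A5) and (A6),
$$e^{-D_\lambda(f,\tilde g)}+\frac2N\ge e^{-u/N},\qquad u:=(1-\lambda)\tau_m(\alpha)+\lambda\tau_m(\beta)+mL.$$

Since $61\le m\le72(K+q+1)$,
$$\tau_m(\alpha)+mL+6\le\Big(\sqrt{\ln(2/\alpha)}+3\sqrt{mL}\Big)^2\le R_q(\alpha),$$
and similarly for $\beta$. The restriction on $q$ implies $u\le N$ and $N>676$. Therefore
$$e^{-D_\lambda(f,\tilde g)}\ge e^{-u/N}(1-2e/N)\ge e^{-(u+6)/N}.$$
It follows that $nD_\lambda(f,\tilde g)\le(1-\lambda)R_q(\alpha)+\lambda R_q(\beta)$. The surrogate does not depend on $\lambda$, so the proof is complete. ∎

### A.5 Proof of Theorem 3.2

**Proof of (i):** The last assertion holds because the total variation distance between the two product laws is at most $\sqrt n\,h(f,g)$. For the first, we use the tilting method of Shannon et al. (1967).

Let $(g,S)\in\mathcal B_f(a-\Delta,b-\Delta)$, and suppose that $\Pr_f\{\theta(g,S)\in\hat C\}\le\beta$. Validity under $g$ gives
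$$\int\min(e^ag^{\otimes n},e^bf^{\otimes n})\le2.\tag{A7}$$
The function $\Psi(\lambda):=(1-\lambda)a+\lambda b-nD_\lambda(f,g)$ is smooth and convex on $(0,1)$, with values in $[\Delta,x]$.

Let $E_\lambda$ refer to i.i.d. sampling from the density proportional to $f^\lambda g^{1-\lambda}$. Under this law, $H:=b-a+\sum_i\ln(f/g)(Y_i)$ has mean $\Psi'(\lambda)$ and variance $\Psi''(\lambda)$. The left side of (A7) equals
$$e^{\Psi(\lambda)}E_\lambda\exp\{-\lambda H_+-(1-\lambda)H_-\}.$$
Jensen's inequality therefore yields
$$\Delta\le\ln2+\lambda\{\Psi'(\lambda)\}_++(1-\lambda)\{\Psi'(\lambda)\}_-+\sqrt{\Psi''(\lambda)}.\tag{A8}$$

Put $\varepsilon=(x+16)^{-1/4}$, and let $\lambda$ minimise $\Psi$ on $[\varepsilon,1-\varepsilon]$. If $\Psi'(\lambda)>0$, then $\lambda=\varepsilon$, and convexity gives $\Psi'(\lambda)\le2x$. The case $\Psi'(\lambda)<0$ is symmetric. So the two middle terms of (A8) sum to at most $2\varepsilon x$.

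For $z\ge0$ we have $ze^{-\varepsilon z/2}\le(2/\varepsilon)(1-e^{-z/2})$. Taking $z=|\ln(f/g)|$ gives
$$f^\lambda g^{1-\lambda}\ln^2(f/g)\le4\varepsilon^{-2}(\sqrt f-\sqrt g)^2.$$
As $nh^2(f,g)\le2x$ and $D_\lambda(f,g)\le1$, it follows that $\Psi''(\lambda)\le8ex/\varepsilon^2$. The right side of (A8) is thus at most $\ln2+(2+\sqrt{8e})(x+16)^{3/4}<\Delta$, a contradiction.

**Proof of (ii):** Let $\delta=(\ln n)/n$ and $M=\lfloor1/(3K\delta)\rfloor$. Divide $(0,1)$ into $K$ equal parts and place $M$ disjoint intervals of length $3\delta$ in each. Choose one interval from each part, independently and uniformly. Let $t_j$ be the left endpoint of the middle third of the $j$th chosen interval. With $\zeta(z)=\frac12(1-z)1\{0\le z<1\}$, put
$$f(y)=\frac{1-\sum_{j=1}^K\zeta\{(y-t_j)/\delta\}}{1-K\delta/4},\qquad0<y<1.$$
Each piece is concave on its support, so $f\in\mathcal F(\{t_1,\dots,t_K\})$.

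Every $g\in\mathcal F(\emptyset)$ satisfies $g(y)\ge\min\{g(y-\delta),g(y+\delta)\}$. For $y\in(t_j,t_j+\delta/2)$, the values $f(y\pm\delta)$ are equal and at least $1$, while $f(y)$ is at most three quarters of that value. At one of these three points, therefore, $|\sqrt f-\sqrt g|\ge(2-\sqrt3)/4$. Integration gives $h^2(f,g)\ge K\delta/500$.

Let $f$ and $f'$ be independent draws, and let $R$ count the parts in which their choices coincide. For large $n$,
$$\int ff'=\frac{1-K\delta/2+R\delta/12}{(1-K\delta/4)^2}\le1+\frac{R\delta}6.$$
The likelihood ratio of the mixture against uniform sampling thus has second moment at most
$$En^{R/6}\le(1+n^{1/6}/M)^K\to1.$$
Hence the total variation distance between the two laws tends to zero. The uniform density belongs to $\mathcal F(\emptyset)$, so $0\in\hat C_n$ has probability at least $1-\alpha-o(1)$ under the mixture. The same holds under at least one of its members. ∎

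### A.6 Proof of Theorem 3.3

Write $\tau=\tau_3(\alpha)$ and work on the event $T_3(f)\le\tau$. Then $T(J,f)\le\tau$ for every block.

**Coverage.** Consider a crossing. If $f\le p$ a.e. on the cells of $J_1$, then $T(J_1,f)\ge T^+(J_1,p)>\tau$, which is impossible. The other two blocks are handled in the same way. So $\Lambda\circ f-\ell$ is positive, negative and positive at three successive points of the span. It is not concave there, and hence the span contains $t$.

**Accuracy.** By symmetry, take $s<t$. Let $d^2$ be the infimum of $\int_s^\infty(\sqrt f-\sqrt g)^2$ over $g$ admissible on $(s,\infty)$. By (A2), $h^2(f,\mathcal F(\{s\}))\le2d^2$. As $\tau>17$, it suffices to find a crossing with span in $(s,\infty)$ whenever $Nd^2>24\tau+17$.

*Step 1: choosing the line.* Deleting either piece leaves an admissible function. Thus $(s,t)$ and $(t,\infty)$ both have $F$-mass at least $d^2$. For $\ell(y)=u+v(y-t)$, consider the integrals of $(\sqrt f-\sqrt p)_+^2$ over these two intervals. Each is continuous in $(u,v)$. As $u$ increases, each decreases from the mass of its interval to zero, strictly while it is positive.

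The two integrals therefore equal $d^2/3$ at unique intercepts $u_-(v)$ and $u_+(v)$, which are continuous in $v$. The function $u_-$ is nondecreasing and tends to $-\infty$ as $v\to-\infty$. The function $u_+$ is nonincreasing and tends to $-\infty$ as $v\to\infty$. They agree for some $v$, and we fix the corresponding line.

*Step 2: three intervals.* Let $H_1$ and $H_3$ be the intervals where $f>p$ within $(s,t)$ and $(t,\infty)$, respectively. Let $H_2$ be the interval between them. Replace $f$ by $p$ on $H_1\cup H_2\cup H_3$. After applying $\Lambda$, the result equals $\min(\Lambda\circ f,\ell)$ on $(s,\sup H_1)$ and on $(\inf H_3,\infty)$. It equals $\ell$ on the overlapping interval $(\inf H_1,\sup H_3)$. So the result is admissible, and the definition of $d$ gives
$$\int_{H_j}(\sqrt f-\sqrt p)^2\ge d^2/3,\qquad j=1,2,3.$$
By (A1), $f/p$ is quasi-concave on each side of $t$. Hence each $H_j$ splits into at most two intervals on which $f/p$ is monotone. For $H_2$, the split is at $t$. The interior $H$ of one of them carries at least $d^2/6$ of the integral.

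*Step 3: detection.* On $H$, let $\rho$ be $\sqrt{f/p}$ truncated to $[1/2,2]$. Set $\rho=1$ elsewhere. Then
$$(1-\rho)p+(1-1/\rho)f\ge\tfrac12(\sqrt f-\sqrt p)^2\quad\text{on }H,$$
and $\ln\rho$ has total variation at most $2\ln2$. With $\rho_i=\inf_{Q_i}\rho$ and $\rho_i'=\inf_{Q_i}(1/\rho)$, it follows that
$$\sum_i\{\ln\rho_i-(\rho_i-1)V_i(p)\}+\sum_i\{\ln\rho_i'-(\rho_i'-1)V_i(f)\}\ge\frac{Nd^2}{12}-2\ln2>2\tau.$$

Each of the two sequences is monotone on one block and equals $1$ elsewhere. For the sequence that is at least $1$, the block consists of the cells contained in $H$. For the other, it consists of the cells meeting $H$. The second sum is therefore at most $\tau$, so the first exceeds $\tau$. The blocks obtained for $j=1,2,3$ are disjoint and ordered. They form a crossing with span in $(s,\infty)$. ∎

### A.7 Proof of Theorem 3.4

Put $x=\ln(2/\alpha)$ and work on the event $(f,\{t\})\in\mathcal C_\alpha$. For each $\eta>0$, condition (3) implies
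$$|\nu(I)-nG(I)|\le\eta\,nG(I)+C_\eta x\tag{A9}$$
for the pairs and intervals to which it applies.

Let $(g,S)\in\mathcal C_\alpha$. Fix a small $\varepsilon\in(0,1)$, depending only on $(r_0,\gamma)$. Define
$$w=\min(|s-t|,\ \varepsilon\sigma/B),\qquad\mu=nf(t^+)w,$$
where $|s-t|:=\infty$ if $S=\emptyset$. We may assume $w>0$. Then $g$ is admissible on $(t-w,t+w)$.

**Step 1: comparing masses.** Let $I^*=(t-w,t+w)$ if $w=|s-t|$, and $I^*=(t-w,\infty)$ otherwise. In both cases $I^*$ has an endpoint in $S\cup\{\infty\}$. In the second case, $n\{1-F(t)\}=B\mu/\varepsilon$. Assumption 3.2 therefore gives $nF(I^*)\le C_1\mu$. Here and below, $C_1,C_2,C_3$ depend only on $(r_0,B,\gamma)$.

Every subinterval $H$ of $I^*$ is a union or difference of two subintervals with endpoint $t$. Applying (A9) to $f$ gives
$$|\nu(H)-nF(H)|\le2\eta C_1\mu+2C_\eta x.$$
Taking $H=I^*$ and $\eta=1/2$, and applying (A9) to $g$, we obtain $nG(I^*)\le C_2(\mu+x)$.

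Every such $H$ is also a difference of two subintervals of $I^*$ with an endpoint in $S\cup\{\infty\}$. Hence
$$|\nu(H)-nG(H)|\le2\eta C_2(\mu+x)+2C_\eta x.$$
Choose $\eta$ small and then $C_3$ large. If $\mu\ge C_3x$, it follows that
$$n|F(H)-G(H)|\le\varepsilon\mu\quad\text{for every interval }H\subset I^*.\tag{A10}$$

**Step 2: contradicting concavity.** Suppose that (A10) holds and that $r_0>1$. The case $r_0<1$ uses the reflected intervals. Consider
$$H_1=(t-w,t),\qquad H_2=(t,t+w/3),\qquad H_3=(t+2w/3,t+w).$$
The averages of $g/f(t^+)$ over them are $r_0+O(\varepsilon)$, $1+O(\varepsilon)$ and $1+O(\varepsilon)$, with constants depending only on $r_0$.

Choose $y_j\in H_j$ such that $g(y_j)$ is at least the average for $j=1,3$ and at most the average for $j=2$. Then $y_2=\kappa y_1+(1-\kappa)y_3$ with $1/6\le\kappa\le1$. For small $\varepsilon$, admissibility gives
$$\Lambda\{1+O(\varepsilon)\}\ge\tfrac16\Lambda\{r_0-O(\varepsilon)\}+\tfrac56\Lambda\{1-O(\varepsilon)\}.$$
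Since $\Lambda$ is continuous and strictly increasing, this is false once $\varepsilon=\varepsilon(r_0,\gamma)$ is small enough. Therefore $\mu<C_3x$.

Take $C=BC_3/\varepsilon$. If $w=\varepsilon\sigma/B$, then $\mu=\varepsilon n\{1-F(t)\}/B\ge C_3x$, which has just been excluded. Hence $S=\{s\}$ and $|s-t|=w\le Cx/\{nf(t^+)\}$. ∎
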